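# Sharp Record-Level Sensitivity of Linear Wasserstein Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning can compare clients by matching each dataset to a common Gaussian reference sample. We ask how far the resulting embedding moves when one of a client's $N$ records is replaced. The dataset moves by $O(1/N)$ in Wasserstein distance, but the available bound for the embedding is of constant order. We show that for every bounded dataset the embedding moves by at most $N^{-1/2}$ with high probability, up to logarithms and with no dimension factor. The exponent is optimal. The bound covers the squared Euclidean cost in every dimension and the Euclidean cost for normalized high-dimensional data. It yields consistent estimates of client dissimilarities under record-level differential privacy.

## 1 Introduction

Personalized federated learning trains one model per client and lets similar clients share statistical strength. The server must therefore judge similarity without seeing the data. In the KARULA method of Erickson and Johansson (2025), it distributes a random reference sample, and each client transports this sample optimally onto its own dataset. The client reports where each reference point lands. Distances between these reports serve as surrogates for the 1-Wasserstein distances between clients.

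The report depends on the data through a combinatorial optimization problem. A new record takes a reference point from another record, which takes one from a third, and the chain may run through the entire dataset. Erickson and Johansson sidestep this in their privacy analysis by letting the transport plan change arbitrarily. Their bound is sharp when a whole dataset is replaced, and they use the same bound for a single record. This leads to our question:

<p align="center"><i>How far can one record move a client's embedding?</i></p>

An answer is useful for privacy only if it holds for every dataset. Records may be clustered, repeated, or concentrated near sets of different dimensions, so the reference is the only randomness we can use.

**Contributions.**

- We prove that one record moves the embedding by $\tilde O(R/\sqrt N)$ for any data in a ball of radius $R$. If the reference has $N$ points, the replacement may even be chosen after seeing it. A matching example shows that the surrogate can exceed the Wasserstein distance by a factor of order $\sqrt N$.
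- We bound the chain of reassignments, which is a loop-erased random walk on a random network. The two main steps are a spectral gap that holds for all data, and a length bound that needs no regularity of the network.
- We give a one-round, record-level private algorithm that estimates the dissimilarities with error $\tilde O(R\epsilon^{-2}N^{-1/4})$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure, whose density and distribution function on the line are $\varphi$ and $\Phi$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The notation $\tilde O$ hides powers of $L=\log(N_0/\delta)$, where $N_0$ is the reference size and $\delta\in(0,1/2]$.

## 2 Related work

**Stability of transport embeddings.** Linear optimal transport is due to Wang et al. (2013), and its stability has mostly been studied for a continuous reference. For the quadratic cost and bounded targets, the $L^2$ distance between transport maps is $O(\mathcal W_1^{1/4})$ for references with density bounded above and below on a convex body (see Letrouit and Mérigot, 2026). It is $O(\mathcal W_2^{1/3})$ for log-concave references, with a constant that must grow with the dimension (Wang and Wang, 2026). For one record these bounds give $N^{-1/4}$ and $N^{-1/6}$. They do not apply to a finite reference, for which the embedding is discontinuous, or to the Euclidean cost. In that setting we know of no bound for arbitrary data that improves on Erickson and Johansson (2025, Appendix D).

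**Trees in the assignment problem.** The optimal assignments obtained by omitting one target at a time are encoded by a tree (Sturmfels and Zelevinsky, 1993). Caracciolo et al. (2026) conjecture that for random planar points it is asymptotically a uniform spanning tree. For independent matrix entries, Mordant (2026) finds the law of a dual solution by a change of variables along a tree, and arXiv:2612.33861 computes the law of the tree itself. Dempster (1972) found Dirichlet laws in a related model of random polytopes. Theorem 4.2 is a calculation of the same kind for arbitrary fixed targets. Chatterjee and Ray (2024) prove qualitative stability for independent entries.

**Random spanning trees.** Square-root diameter bounds go back to Aldous (1990) for regular graphs. They were sharpened for graphs with balanced degrees by Michaeli et al. (2021) and extended to balanced weighted graphs by Makowiec et al. (2023). We use the same birthday-paradox principle. Our networks can have arbitrarily unequal degrees, and we need to bound metric length, which can be far smaller than the number of edges.

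## 3 Proposed method

In this section we state the sensitivity bound and use it to release the dissimilarities privately.

### 3.1 Main idea

Let the reference $x_1,\dots,x_{N_0}$ consist of independent standard Gaussian vectors in $\mathbf R^d$.

**Assumption 3.1 (Bounded data).** A dataset $\mathcal D$ has $N\ge2$ records of norm at most $R$, not necessarily distinct, and $N$ divides $N_0$.

**Assumption 3.2 (Cost).** The cost is $\|x-y\|^p$. Either $p=2$, or else $p=1$, $R\le\sqrt d$ and $d\ge C_0L$.

The condition $R\le\sqrt d$ holds, for instance, when all coordinates lie in $[-1,1]$.

An optimal plan assigns $N_0/N$ reference points to each record. Let $M_r(\mathcal D)$ be the record that receives $x_r$. Its value is almost surely unique, since $\|x_r-y\|^p-\|x_r-y'\|^p$ has no atoms for $y\ne y'$. The KARULA embedding $E(\mathcal D)$ has rows $(M_r(\mathcal D)-x_r)/N_0$, and the dissimilarity is

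$$
D(\mathcal D,\mathcal D')=\frac1{N_0}\sum_{r=1}^{N_0}\|M_r(\mathcal D)-M_r(\mathcal D')\|\ \ge\ \mathcal W_1(\mathcal D,\mathcal D').
$$

Here we read the 1-norm of an embedding as the sum of its row norms. The entrywise 1-norm is at most $\sqrt d$ times larger.

Write $\mathcal D\sim\mathcal D'$ if $\mathcal D'$ arises by replacing one record with another point of the ball. Then $\mathcal W_1\le 2R/N$, while allowing the plan to change arbitrarily gives only $D\le2R$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, consider the inequality*

$$
D(\mathcal D,\mathcal D')\le \frac{CR\,L^{5/2}}{\sqrt N}.\tag{1}
$$

*(a) For every fixed pair $\mathcal D\sim\mathcal D'$, it holds with probability at least $1-\delta$.*

*(b) If $N_0=N$, then for every fixed $\mathcal D$, with probability at least $1-\delta$ it holds simultaneously for all $\mathcal D'\sim\mathcal D$ and all their optimal assignments.*

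All proofs are in Appendix A.

*Remark 3.4.* Since $\|E(\mathcal D)-E(\mathcal D')\|_F^2\le 2RD/N_0$, the Frobenius sensitivity $2R/\sqrt{N_0}$ of Erickson and Johansson is multiplied by $\tilde O(N^{-1/4})$ at the record level.

### 3.2 Algorithm

We compress the embedding before adding noise, as in Kenthapadi et al. (2013). The compression combines Cauchy projections (Indyk, 2006) with random Fourier features (Rahimi and Recht, 2007). Let $N$ be the smallest client dataset size and let $D_{ij}=D(\mathcal D_i,\mathcal D_j)$.

> **Algorithm 1: Private dissimilarities**
>
> **Setup:** $\epsilon\in(0,1)$, $J=\lceil\sqrt N\rceil$ and $\sigma=CL^{7/4}/\epsilon$.
>
> 1. Publish the reference and independent vectors $\xi_{ur}\in\mathbf R^d$, for $u\le J$ and $r\le N_0$, with characteristic function $v\mapsto e^{-\|v\|}$.
> 2. Client $i$ computes $\theta_{iu}=(RN_0)^{-1}\sum_r\langle\xi_{ur},M_r(\mathcal D_i)\rangle$ and $F_i=(\cos\theta_{iu},\sin\theta_{iu})_{u\le J}$.
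> 3. Client $i$ sends $\tilde F_i=F_i+\mathcal N(0,\sigma^2I_{2J})$.
> 4. The server clips $\langle\tilde F_i,\tilde F_j\rangle/J$ to $[e^{-2},1]$ and lets $\tilde D_{ij}$ be $-R$ times its logarithm.

**Theorem 3.5.** *Suppose every client satisfies Assumptions 3.1 and 3.2. The whole transcript of Algorithm 1, including the public randomness, is $(\epsilon,\delta)$-differentially private under replacement of one record. For $i\ne j$,*

$$
\big(\mathbf E(\tilde D_{ij}-D_{ij})^2\big)^{1/2}\le \frac{CR\,L^{7/2}}{\epsilon^2N^{1/4}}.
$$

No mechanism that is private under replacement of a whole client can be consistent. Such a replacement can change $D_{ij}$ from $0$ to $2R$, which forces an error of order $R$.

**Computation and communication complexity.** Each client solves one transport problem, performs $O(JN_0d)$ further operations, and uploads $2J$ numbers.

## 4 Sensitivity analysis

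Replacing a record moves $N_0/N$ units of demand between two points, so we study the move of one unit. Let $V$ index $n\ge2$ distinct points, and let $(q_j)_{j\in V}$ be positive integers with sum $N_0+1$.

We replace costs by scores and add a small noise, which is removed at the end:

$$
S_j(x,g)=S_j^0(x)+\eta g_j,\qquad (x,g)\in\mathbf R^{d}\times\mathbf R^V,\quad\eta>0.
$$

Let $X_r=(x_r,g_r)$ be independent with law $\gamma$. For $s\in V$, let $\kappa^s$ maximize $\sum_rS_{\kappa(r)}(X_r)$ among assignments giving $q_s-1$ points to $s$ and $q_j$ points to each other $j$. It is almost surely unique. Write $\mathcal Lf(z)=\Delta f(z)-\langle z,\nabla f(z)\rangle$.

**Assumption 4.1.** Each $S_j$ is smooth with bounded Hessian, and both $S_j$ and $\mathcal LS_j$ are 1-Lipschitz.

For prices $\psi\in\mathbf R^V$, taken modulo constants, let $\mathcal C_j$ be the cell on which $S_j-\psi_j$ is maximal, and put $w_j=\gamma(\mathcal C_j)$. For $e=\{j,k\}$, let $\gamma_e$ be Gaussian surface measure on $\mathcal C_j\cap\mathcal C_k$, and let $G_e=\|\nabla S_j-\nabla S_k\|\in(0,2]$. Define

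$$
a_e=\int G_e^{-1}\,d\gamma_e,\qquad \rho_e=\int d\gamma_e,\qquad b_e=\int G_e\,d\gamma_e,\qquad \ell_e=\sqrt{b_e/a_e}\le2 .
$$

We regard $a_e$ as a conductance and $\ell_e$ as a length. The *random spanning tree* of this network has law proportional to $\prod_{e\in T}a_e$. We write $T[s,t]$ for its path from $s$ to $t$.

Let $J_r=\{j:X_r\in\mathcal C_j\}$. Call $\psi$ a *certificate* if exactly $q_j-1$ of the sets $J_r$ equal $\{j\}$ for each $j$, and the remaining $n-1$ sets are the edges of a spanning tree $T$ of $V$.

**Theorem 4.2.** *Under Assumption 4.1 there is almost surely a unique certificate, and:*

1. *$\kappa^s$ and $\kappa^t$ differ exactly at the points with $J_r\in T[s,t]$, each of which switches between the endpoints of its edge;*
2. *$w$ has the Dirichlet law with parameter $q$;*
3. *given $\psi$, the tree $T$ is the random spanning tree with conductances $a_e$;*
4. *given $\psi$ and $T$, the point on $e\in T$ has law $(a_eG_e)^{-1}d\gamma_e$.*

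Next we show that a walk on this network mixes quickly for all data, provided its clock runs at least as fast as its accumulated squared step lengths. For positive weights $m_j$, consider the walk that jumps from $j$ to $k$ at rate $a_{jk}/m_j$. Its stationary law is $\pi_j=m_j/m(V)$. Its spectral gap is the largest $\lambda$ such that, for all $f$,

$$
\lambda\min_{u}\sum_jm_j(f_j-u)^2\le\mathcal E(f):=\sum_{\{j,k\}}a_{jk}(f_j-f_k)^2.
$$

**Lemma 4.3.** *Under Assumption 4.1, fix any $\psi$, and set $\Lambda=\sqrt{2\log(1/w_{\min})}$ and $m_j=\Lambda w_j+\sum_kb_{jk}$. Then $\pi_j\ge w_j/3$, and the spectral gap is at least $1/(128\Lambda^2)$.*

The last step holds on any network.

**Theorem 4.4.** *Consider a connected network on $n$ vertices with lengths $\ell_e\in[0,2]$ and positive weights $m_j\ge\sum_ka_{jk}\ell_{jk}^2$. Suppose the spectral gap is at least $\lambda\in(0,1]$. Then for all $s\ne t$ and every $L>0$,*

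$$
\mathbf P\Big(\sum_{e\in T[s,t]}\ell_e>34L^2\sqrt{n/\lambda}\Big)\le \frac{8e^{-L}}{\pi_{\min}}.
$$

For data on a line the path may have $n-1$ edges, so no such bound is possible for the number of reassigned points.

## 5 Examples

Three examples with $N_0=N$ show the limits of Theorem 3.3. Each consists of points $y_1,\dots,y_{N+1}$, of which $\mathcal D$ omits the last and $\mathcal D'$ omits the first.

**Orthogonal records.** The exponent $1/2$ cannot be improved.

**Theorem 5.1.** *Let $d\ge N+1$ and $y_j=Re_j$. Suppose $p=2$, or $p=1$ and $d$ is sufficiently large in terms of $N$ and $R$. Then $\mathcal W_1(\mathcal D,\mathcal D')=\sqrt2R/N$, while $D(\mathcal D,\mathcal D')\ge cR/\sqrt N$ with probability at least $1/2$.*

**Data tailored to the reference.** The whole dataset cannot be allowed to depend on the reference. Let $p=2$ and $d\ge2N+1$, and choose orthonormal vectors $v_j$ orthogonal to all $x_r$. Choose $z_j$ in the span of the reference with $\langle x_r,z_j\rangle=\alpha\mathbf 1\{j\in\{r,r+1\}\}$, for small $\alpha>0$. With $y_j=Rv_j/2+z_j$, the two optimal assignments are $r\mapsto r$ and $r\mapsto r+1$. Hence $D\ge R/\sqrt2$.

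**Unnormalized data.** For $p=1$, some restriction on $R$ is necessary. Let $d\ge2$ and $y_j=R_j(\cos j\alpha,\sin j\alpha,0,\dots,0)$, where $R_j$ alternates between $R$ and $R/2$. As $R\to\infty$,

$$
\|y_j\|-\|x-y_j\|\to x^{(1)}+j\alpha x^{(2)}+O(\alpha^2).
$$

Take $\alpha$ small and then $R$ large. With probability close to one, both assignments sort the reference by its second coordinate. Every point then shifts to the next record, so $D\ge R/2$.

## 6 Discussion

With a Gaussian reference of size $N$, the worst-case influence of one record on the embedding is $R/\sqrt N$, up to logarithms. The surrogate is therefore much more sensitive than the Wasserstein distance it replaces. It is still stable enough to be estimated privately, without regularizing the transport problem or modelling the data.

**Limitations and extensions.** We have not optimized constants or logarithms, and the bounds are not yet practical at small $N$. Sharpness is proved only for $N_0=N$, and a much larger reference may do better. For a group of records we have only the triangle inequality. We do not cover references with discrete coordinates, or the fractional plans that arise when $N$ does not divide $N_0$. We do not claim that the rate in Theorem 3.5 is optimal. That theorem requires public randomness drawn honestly and independently of the data, and it does not protect subsequent training.

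# Supplementary material

## A Proof of theoretical results

We use the following standard facts.

- **Gaussian inequalities** (Ledoux, 2001). If $f$ is 1-Lipschitz with mean zero, then $\int e^{uf}d\gamma\le e^{u^2/2}$. A set of measure $v\le1/2$ has Gaussian perimeter at least $\sqrt{2/\pi}\,v$.
- **Wilson's theorem** (Wilson, 1996). The path $T[s,t]$ has the law of the chronological loop erasure of the network walk started at $s$ and stopped at $t$.
- **Laplacian walk** (Lawler and Limic, 2010). Given an initial segment of this path with vertex set $A\not\ni t$ and tip $z$, the next vertex is $k$ with probability proportional to $a_{zk}\mathbf P_k(\text{hit }t\text{ before }A)$.

### A.1 Proof of Theorem 4.2

Suppose $\psi$ is a certificate. Every assignment $\kappa$ with the counts of $\kappa^s$ satisfies

$$
\sum_rS_{\kappa(r)}(X_r)\le\sum_r\max_j\big(S_j(X_r)-\psi_j\big)+\langle q,\psi\rangle-\psi_s,
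$$

with equality if $\kappa(r)\in J_r$ for all $r$. Equality is attained by sending the point on each tree edge to the endpoint farther from $s$. This identifies $\kappa^s$ and proves claim 1. The optimal values determine $\psi$ up to a constant, so there is at most one certificate.

Normalize $\psi_o=0$ at a fixed vertex $o$. Let $\varphi_\eta$ and $\Phi_\eta$ be the density and distribution function of $\mathcal N(0,\eta^2)$. For $B\subset V$ put

$$
I_B=\mathbf E_x\int\prod_{j\in B}\varphi_\eta\big(u+\psi_j-S_j^0(x)\big)\prod_{l\notin B}\Phi_\eta\big(u+\psi_l-S^0_l(x)\big)\,du.\tag{2}
$$

Then $w_j=I_{\{j\}}$. By the coarea formula, $a_{jk}$ is the density of $S_j-S_k$ at $\psi_j-\psi_k$, times the conditional probability that $j$ and $k$ are the maximizers. Thus $a_{jk}=I_{\{j,k\}}=\partial w_j/\partial\psi_k>0$.

The Jacobian of $\psi\mapsto(w_j)_{j\ne o}$ is therefore minus the reduced Laplacian of the network. By the matrix-tree theorem, its absolute determinant is $\sum_T\prod_{e\in T}a_e$. For $\bar w$ in the open simplex, the function $\mathbf E\max_j(S_j-\psi_j)+\langle\bar w,\psi\rangle$ is strictly convex and coercive on $\{\psi_o=0\}$, with gradient $\bar w-w$. Hence $\psi\mapsto w$ is a diffeomorphism onto the open simplex.

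Fix an admissible pattern $(J_r)$ with tree $T$. The $n-1$ score differences on the edges determine $\psi$ by a linear map of determinant $\pm1$. Conditioning on these differences, the probability of a certificate in $d\psi$ with this pattern is $\prod_{e\in T}a_e\prod_jw_j^{q_j-1}d\psi$, and the edge points have the laws in claim 4. Summing over patterns with tree $T$ gives

$$
\frac{N_0!}{\prod_j(q_j-1)!}\prod_jw_j^{q_j-1}\prod_{e\in T}a_e\;d\psi .
$$

Summing over $T$ and changing variables to $w$ gives exactly the Dirichlet density. Its integral is one, so a certificate exists almost surely. Claims 2 and 3 follow. ∎

### A.2 Proof of Lemma 4.3

For $A\subset V$, let $b(A)$ be the sum of $b_e$ over edges inside $A$, and let $\partial A$ be the set of edges leaving $A$. The cells are polyhedra in the smooth coordinates $(x,S)$. Since $\nabla S_j$ and its derivative are bounded, the Gaussian divergence theorem gives

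$$
\int_{\mathcal C_j}\mathcal LS_j\,d\gamma=\sum_{k\ne j}\int\frac{\langle\nabla S_j,\nabla S_k-\nabla S_j\rangle}{G_{jk}}\,d\gamma_{jk}.
$$

Sum over $j\in A$. An internal edge contributes $-b_e$, and an edge of $\partial A$ contributes at most $\rho_e$.

The function $\mathcal LS_j$ is 1-Lipschitz with mean zero. By Jensen's inequality, the average of $-\mathcal LS_j$ over $\mathcal C_j$ is at most $\inf_{u>0}\{u/2+u^{-1}\log(1/w_j)\}\le\Lambda$. Therefore $b(A)\le\Lambda w(A)+\rho(\partial A)$. Using $b_e\le2\rho_e$ on $\partial A$, we get

$$
m(A)\le3\Lambda w(A)+4\rho(\partial A).\tag{3}
$$

Taking $A=V$ gives $\pi_j\ge w_j/3$. Now apply (3) and Gaussian isoperimetry to whichever of $A$ and $A^c$ has $w$-mass at most $1/2$. As $\Lambda\ge1$,

$$
\min\{m(A),m(A^c)\}\le8\Lambda\rho(\partial A).
$$

We finish with Cheeger's argument. Let $f\ge0$ have support of $m$-mass at most $m(V)/2$. Integrate over the level sets of $f^2$ and use $\rho_e\le\sqrt{a_eb_e}$:

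$$
\sum_jm_jf_j^2\le8\Lambda\sum_{\{j,k\}}\rho_{jk}|f_j^2-f_k^2|\le8\Lambda\,\mathcal E(f)^{1/2}\Big(2\sum_jm_jf_j^2\Big)^{1/2}.
$$

So $\sum_jm_jf_j^2\le128\Lambda^2\mathcal E(f)$. For general $f$, subtract an $m$-median and apply this to the positive and negative parts, using $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. ∎

### A.3 Technical lemmas for Theorem 4.4

Run the continuous-time walk from $s$ and erase loops as they form. Stamp each vertex of the current path with the time at which it was appended. A return to a vertex on the path leaves its stamp unchanged.

Let $\tau$ be the hitting time of $t$. Write $\omega=(\omega_0,\dots,\omega_h)$ for the path at that time, with stamps $0=\tau_0<\dots<\tau_h=\tau$. During $[\tau_i,\tau]$ the walk avoids $\omega_0,\dots,\omega_{i-1}$. Call the walk *$\theta$-tame* if $\tau_{i+1}-\tau_i\le\theta$ for all $i$.

The first lemma says that every path has a fair chance of being produced without long loops. It is inspired by the loop-soup description of the erased loops (Lawler and Limic, 2010).

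**Lemma A.1.** *For every $\theta>0$, we have $\mathbf P(\theta\text{-tame}\mid\omega)\ge\pi_t(1-e^{-\lambda\theta})^n$.*

*Proof.* Let $-H$ be the generator. Let $H_i$ be the principal submatrix of $H$ on $V\setminus\{t,\omega_0,\dots,\omega_{i-1}\}$. The joint density of $\omega$ and the durations $\zeta_i=\tau_{i+1}-\tau_i$ is

$$
\prod_{i<h}e^{-\zeta_iH_i}(\omega_i,\omega_i)\,\frac{a_{\omega_i\omega_{i+1}}}{m_{\omega_i}}.
$$

Given $\omega$, the durations are thus independent. By Cramer's rule, the Laplace transform of $\zeta_i$ is proportional to $\det(z+H_{i+1})/\det(z+H_i)$.

These matrices are self-adjoint in $\ell^2(m)$. The eigenvalues $\alpha_l$ of $H_i$ and $\beta_l$ of $H_{i+1}$ therefore interlace as $0<\alpha_1\le\beta_1\le\alpha_2\le\cdots$, where we append $\infty$ as the last $\beta_l$. With $\mathcal J=\bigcup_l[\alpha_l,\beta_l)$,

$$
\mathbf E[e^{-z\zeta_i}\mid\omega]=\prod_l\frac{1+z/\beta_l}{1+z/\alpha_l}=\exp\Big(-\int_{\mathcal J}\frac z{u+z}\,\frac{du}u\Big).
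$$

So $\zeta_i$ is distributed as a sum of independent exponential variables whose rates form a Poisson process of intensity $du/u$ on $\mathcal J$. If $\mathcal J$ were $[\lambda,\infty)$, this sum would be exponential with rate $\lambda$. Hence the terms with rates at least $\lambda$ total at most $\theta$ with probability at least $1-e^{-\lambda\theta}$.

Interlacing with $H$ gives $\alpha_l\ge\lambda$ for $l\ge2$. Independently of the previous event, there are thus no rates below $\lambda$ with probability $(\alpha_1\wedge\lambda)/(\beta_1\wedge\lambda)$. These ratios telescope over $i$, and their product is at least $(\lambda_{\min}(H_0)\wedge\lambda)/\lambda$.

If $f_t=0$, Cauchy–Schwarz gives $\operatorname{Var}_\pi f\ge\pi_t\mathbf E_\pi f^2$. Hence $\lambda_{\min}(H_0)\ge\lambda\pi_t$. ∎

The second lemma takes the place of a balanced-degree assumption. It uses a minimum-norm base in the sense of Fujishige (1980).

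**Lemma A.2.** *For any random nonempty set $Z\subset V$, there is a probability vector $\nu$ such that, for all $A\subset V$ and $u\ge0$,*

$$
\mathbf P(Z\cap A\ne\emptyset)\ge\nu(A),\qquad \mathbf P\big(n\min_{j\in Z}\nu_j\le u\big)\le u.
$$

*Proof.* Among all randomized selections $\xi\in Z$, choose one whose law $\nu$ minimizes $\sum_j\nu_j^2$. The first inequality is immediate.

Almost surely $\nu_\xi=\min_{j\in Z}\nu_j$, since otherwise moving a little probability to a minimizer would decrease the sum. The second probability therefore equals $\nu\{j:\nu_j\le u/n\}\le u$. ∎

### A.4 Proof of Theorem 4.4

We may assume $e^L\ge8/\pi_{\min}\ge8n$. Set $\theta=2L/\lambda$. By Lemma A.1, the walk is $\theta$-tame with conditional probability at least $\pi_{\min}/2$, whatever $\omega$ is. By Wilson's theorem, it suffices to prove

$$
\mathbf P\Big(\text{tame and }\sum_{e\in\omega}\ell_e>34L^2\sqrt{n/\lambda}\Big)\le4e^{-L}.\tag{4}
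$$

Let the walk continue after $\tau$, and let $\mathcal F_i$ be its history up to time $i\theta$. For the window $[i\theta,(i+1)\theta)$, define:

- $Z_i$, the set of vertices visited;
- $Q_i$, the sum of $\ell_e^2$ over the jumps made;
- $B_i\subset Z_i$, the vertices of $\omega$ stamped in the window.

The transition kernel satisfies $|P_\theta(j,k)/\pi_k-1|\le e^{-\lambda\theta}/\pi_{\min}\le1/2$. Given $\mathcal F_{i-1}$, the law of $Z_i$ is thus between $1/2$ and $3/2$ times its law under stationarity. Take $\nu$ from Lemma A.2 for the stationary law, and put $U_i=n\min_{j\in Z_i}\nu_j$. Let $K=\lfloor\tau/\theta\rfloor$, which is less than $n$ for a tame walk.

*Step 1: squared lengths.* Since $e^u-1\le2u$ on $[0,1]$, we have $\sum_k(a_{jk}/m_j)(e^{\ell_{jk}^2/4}-1)\le1/2$. The exponential martingale of the jumps gives $\mathbf Ee^{Q_i/4}\le e^{\theta/2}$. Outside probability $ne^{-\theta}\le e^{-L}$,

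$$
Q_i\le6\theta\quad\text{for all }i<n.\tag{5}
$$

*Step 2: self-avoidance.* For $i\ge3$, let $A_i$ consist of the vertices of the loop erasure at time $(i-1)\theta$ whose stamps are below $(i-2)\theta$. This set is $\mathcal F_{i-1}$-measurable. The variable

$$
\mathbf 1\{Z_i\cap A_i=\emptyset\}\,e^{\nu(A_i)/2}
$$

is $\mathcal F_{i+1}$-measurable and has conditional mean at most one given $\mathcal F_{i-1}$. Its running products over even $i$ and over odd $i$ are nonnegative supermartingales. Outside probability $2e^{-L}$, both stay below $e^L$ forever.

Suppose the walk is tame and $3\le i\le K-1$. Choose $l$ with $\tau_l\le(i-1)\theta<\tau_{l+1}$, so that $\tau_l>(i-2)\theta$. The path at time $(i-1)\theta$ begins with $\omega_0,\dots,\omega_l$, and its other vertices have later stamps. Consequently

$$
A_i=B_0\cup\dots\cup B_{i-3}\subset\{\omega_0,\dots,\omega_{l-1}\},
$$

and $Z_i$ avoids $A_i$. The supermartingale bounds now give $\sum_{i=3}^{K-1}\nu(A_i)\le4L$, and hence $\sum_{i=0}^K(K-i)\nu(B_i)\le4L+3$. Since $|B_i|U_i\le n\nu(B_i)$ and $\sum_i|B_i|\le n$,

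$$
\sum_{i=0}^K|B_i|\big(1+(K-i)U_i\big)\le8nL.\tag{6}
$$

*Step 3: vertices of small $\nu$-mass.* Fix $k<n$, and let $Y_i=1/(1+(k-i)U_i)\in[0,1]$. For $1\le i<k$, Lemma A.2 gives

$$
\mathbf E[Y_i\mid\mathcal F_{i-1}]\le\frac32\int_0^1\frac{du}{1+(k-i)u}\le\frac{3L}{2(k-i)}.
$$

These bounds sum to at most $3L^2/2$. Over either parity class we therefore have $\mathbf E\exp(\sum Y_i)\le e^{3L^2}$, so the sum exceeds $3L^2+2L$ with probability at most $e^{-2L}$. Take a union bound over both classes and all $k$, and add the terms $i=0$ and $i=k$. Outside probability $e^{-L}$,

$$
\sum_{i=0}^k\frac1{1+(k-i)U_i}\le12L^2\quad\text{for all }k<n.\tag{7}
$$

*Conclusion.* The edge of $\omega$ entering a vertex of $B_i$ is a jump made in window $i$. So the length of $\omega$ is at most $\sum_{i\le K}\sqrt{|B_i|Q_i}$. By Cauchy–Schwarz and (5)–(7), its square is at most

$$
6\theta\cdot8nL\cdot12L^2=1152\,nL^4/\lambda<34^2\,nL^4/\lambda.
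$$

This proves (4). ∎

### A.5 Proof of Theorem 3.3

**Lemma A.3.** *Let $(y_j)_{j\in V}$ be $n$ distinct points of norm at most $R$, and let $q$ be as in Section 4. Suppose Assumption 3.2 holds for some $L\ge\max\{1,\log(N_0+1)\}$. With probability at least $1-e^{-L}$, the assignments $\kappa^s$ that are optimal for the cost $\|x-y\|^p$ satisfy*

$$
\max_{s,t}\sum_r\|y_{\kappa^s(r)}-y_{\kappa^t(r)}\|\le CR\sqrt n\,L^{5/2}.
$$

*Proof.* The case $n=1$ is trivial. Note that $n,N_0\le e^L$.

*Step 1: scores.* If $p=2$, let $f(u)=u/2$. If $p=1$, fix a smooth $f$ on $[0,\infty)$ with $f(u)=\sqrt u$ for $u\ge1/4$. Put $h(z)=d\,f(\|z\|^2/d)$. Then $\mathcal Lh(z)=d\,\tilde f(\|z\|^2/d)$, where

$$
\tilde f(u)=2(1-u)f'(u)+4uf''(u)/d.
$$

The Hessian of $h$ has norm at most $\sup_u(2|f'|+4u|f''|)\le C$. The same bound with $\tilde f$ applies to $\mathcal Lh$.

Define $S_j^0(x)=(h(x)-h(x-y_j))/(C_1R)$. Then

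$$
C_1R\,\mathcal LS_j^0(x)=(\mathcal Lh)(x)-(\mathcal Lh)(x-y_j)+\langle y_j,\nabla h(x-y_j)\rangle .
$$

The Hessian bounds show that $S_j^0$ and $\mathcal LS_j^0$ are $\tfrac12$-Lipschitz when $C_1$ is large. So Assumption 4.1 holds for all $\eta\le1/2$.

*Step 2: comparison with the cost.* For $e=\{j,k\}$ let $d_e=\|y_j-y_k\|/(18C_1R)$. We construct an event $\Omega$, depending only on the $x_r$, with $\mathbf P(\Omega^c)\le e^{-4L}$. On $\Omega$, maximizing the scores $S^0$ is equivalent to minimizing the cost, and $G_e(X_r)\ge d_e$ for all $e$ and $r$. For $p=2$, both properties hold surely.

For $p=1$, let $\Omega$ require that $\|x_r\|\le2\sqrt d$ and $\operatorname{dist}(x_r,\operatorname{span}(y_j,y_k))\ge\sqrt d/2$ for all $r,j,k$. Chi-squared tail bounds give $\mathbf P(\Omega^c)\le2N_0n^2e^{-cd}\le e^{-4L}$ when $C_0$ is large.

On $\Omega$ we have $\sqrt d/2\le\|x_r-y_j\|\le3\sqrt d$, and $h=\sqrt d\,\|\cdot\|$ in this range. Let $\alpha$ be the angle between $x_r-y_j$ and $x_r-y_k$. Computing the area of the triangle in two ways,

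$$
C_1R\,G_e(X_r)\ge\sqrt d\sin\alpha\ge\sqrt d\;\frac{\|y_j-y_k\|\,\sqrt d/2}{9d}=\frac{\|y_j-y_k\|}{18}.
$$

*Step 3: path lengths.* Fix $\eta\le1/2$ and apply Theorem 4.2. Each $w_j$ stochastically dominates a $\mathrm{Beta}(1,N_0)$ variable. So $w_{\min}\ge e^{-5L}$ outside probability $nN_0e^{-5L}\le e^{-3L}$. For such $\psi$, Lemma 4.3 gives a gap of at least $1/(1280L)$ and $\pi_{\min}\ge e^{-5L}/3$.

Apply Theorem 4.4 conditionally on $\psi$, with $14L$ in place of $L$. Outside probability $24n^2e^{-9L}\le e^{-3L}$, every path in $T$ has $\ell$-length at most $C\sqrt nL^{5/2}$.

Given $(\psi,T)$, the mean of $G_e^2$ at the point on $e$ is $\ell_e^2$, by claim 4. If some $e\in T$ has $\ell_e<d_e/2$, Markov's inequality shows that $\Omega$ fails with conditional probability at least $3/4$. Such an edge therefore exists with probability at most $\frac43e^{-4L}$. When there is none, $\|y_j-y_k\|\le36C_1R\,\ell_{jk}$ on all of $T$, and claim 1 gives the desired bound for the perturbed assignments.

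*Step 4: removing the noise.* On $\Omega$ the unperturbed optimizers are almost surely unique, so they agree with the perturbed ones for all small $\eta$. The estimates above are uniform in $\eta$. By Fatou's lemma, the failure probability is at most $2e^{-3L}+\frac73e^{-4L}\le e^{-L}$. ∎

*Proof of (a).* Merge equal records, which leaves at most $N+1$ points. Pass from $\mathcal D$ to $\mathcal D'$ in $N_0/N$ steps, each moving one unit of demand from the old record $s$ to the new record $t$. A step from counts $u$ to counts $u-e_s+e_t$ is covered by Lemma A.3 with $q=u+e_t$, and it fails with probability at most $e^{-L}=\delta/N_0$. Add the bounds and divide by $N_0$.

*Proof of (b).* For each $r$, apply Lemma A.3 to the reference without $x_r$, taking $q$ to be the multiplicities of $\mathcal D$. With probability at least $1-\delta$, all $N$ conclusions hold and all the optimizers involved are unique.

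Now let $\mathcal D'$ replace a record $y$ by any $y'$, and let an optimal assignment for $\mathcal D'$ send $x_r$ to $y'$. On the other reference points, this assignment is optimal for $\mathcal D$ without $y$. On the same points, the assignment for $\mathcal D$ is optimal for $\mathcal D$ without $M_r(\mathcal D)$. Hence

$$
N\,D(\mathcal D,\mathcal D')\le2R+CR\sqrt NL^{5/2}.\qquad∎
$$

### A.6 Proof of Theorem 3.5

Given the reference, the characteristic function of the $\xi_{ur}$ yields

$$
\mathbf E\cos(\theta_{iu}-\theta_{ju})=e^{-D_{ij}/R}.\tag{8}
$$

*Privacy.* Fix datasets $\mathcal D\sim\mathcal D'$ of one client, with features $F,F'$ and dissimilarity $D$. Given the reference, $\|F-F'\|^2$ is a sum of $J$ independent variables in $[0,4]$. Each has mean at most $2D/R$ by (8). Hence the conditional mean of $e^{\|F-F'\|^2/4}$ is at most $e^{JD/R}$.

Combine Markov's inequality with Theorem 3.3(a), each at level $\delta/3$, doubling $C_0$ if necessary. Outside probability $2\delta/3$ over the public randomness,

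$$
\|F-F'\|^2\le4JD/R+4\log(3/\delta)\le CL^{5/2}.
$$

Two Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ are $(\epsilon,\delta')$-indistinguishable when $\sigma>\Delta\sqrt{2\log(1.25/\delta')}/\epsilon$ (Dwork and Roth, 2014, Theorem A.1). Apply this with $\delta'=\delta/3$ and integrate over the public randomness, whose law is the same for both inputs.

*Accuracy.* Given the reference, $\langle\tilde F_i,\tilde F_j\rangle/J$ is an average of $J$ independent variables. Each has mean $e^{-D_{ij}/R}\in[e^{-2},1]$ and variance at most $1+2\sigma^2+2\sigma^4$. Clipping does not increase the error, and the logarithm is $e^2$-Lipschitz on $[e^{-2},1]$. The root mean squared error is thus at most $CR\sigma^2/\sqrt J$. ∎

### A.7 Proof of Theorem 5.1

Let $p=2$. The scores may be taken to be the coordinates of $x_r$, so Theorem 4.2 applies with $S^0=0$, $\eta=1$ and $q\equiv1$. With $s=1$ and $t=N+1$, we have $D=\sqrt2R|\omega|/N$, where $|\omega|\ge1$ is the number of edges of $T[s,t]$. We may therefore assume that $N$ is large.

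By the Dirichlet law, with probability $1-o(1)$,

$$
N^{-3}\le w_j\le3N^{-1}\log N\quad\text{for all }j.
$$

Fix such a $\psi$, and let $\beta=\sqrt{2\log N}$.

*Step 1: $a_{jk}\asymp\beta w_jw_k$.* Shift $\psi$ so that $\prod_l\Phi(\psi_l)=1/2$. For $|B|\in\{1,2\}$, let $F_B(u)=\prod_{l\notin B}\Phi(u+\psi_l)$. By (2), $w_j\ge(1-\Phi(\psi_j))/2$, which forces $\psi_j\ge\beta/2$.

A union bound gives $\sum_l(1-\Phi(\psi_l))\ge1/2$, so the sum over $l\notin B$ is at least $1/4$. Since $\varphi(v)\ge v(1-\Phi(v))$, it follows that $\sum_{l\notin B}\varphi(\psi_l)\ge\beta/8$. Therefore

$$
(\log F_B)'(-10/\beta)\ge\sum_{l\notin B}\varphi(\psi_l-10/\beta)\ge\frac\beta8\,e^{5-50/\beta^2}\ge10\beta.
$$

By log-concavity, $F_B(u)\le\min\{1,Ce^{10\beta u}\}$. Splitting (2) at $u=-\beta$ gives $w_j\le Ce^{-10\beta^2}+1-\Phi(\psi_j-\beta)$, which forces $\psi_j\le3\beta$. Now write

$$
I_B=\prod_{j\in B}\varphi(\psi_j)\int e^{-u\sum_{j\in B}\psi_j-|B|u^2/2}F_B(u)\,du.
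$$

Here $\sum_{j\in B}\psi_j\in[\beta/2,6\beta]$. The upper bound on $F_B$ makes the integral at most $C/\beta$. Since $F_B\ge1/2$ on $[0,1/\beta]$, it is at least $c/\beta$. This proves the claim.

*Step 2: the path is long.* Condition on an initial segment with vertex set $A\not\ni t$, where $|A|\le\sqrt N$. Put $W=w(A)+w_t\le1/2$. By Step 1, a jump into $A\cup\{t\}$ from any outside vertex lands at $t$ with probability $\asymp w_t/W$. Hence $\mathbf P_k(\text{hit }t\text{ before }A)\asymp w_t/W$ for all $k\notin A\cup\{t\}$.

By the Laplacian walk formula, the next vertex is $t$ with probability at most $CW$, and it is any other $k$ with probability at most $Cw_k$. Each step that misses $t$ thus adds at most $C\sum_kw_k^2$ to the mean of $W$. For $1\le H\le\sqrt N$,

$$
\mathbf P(|\omega|\le H\mid\psi)\le CH\Big(w_s+w_t+H\sum_kw_k^2\Big).
$$

As $\mathbf Ew_j=1/(N+1)$ and $\mathbf E\sum_kw_k^2=2/(N+2)$, we obtain $\mathbf P(|\omega|\le H)\le CH^2/N+o(1)$. Taking $H=c\sqrt N$ proves the result for $p=2$, with probability at least $3/4$.

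For $p=1$, fix $N$ and $R$ and let $d\to\infty$. Almost surely,

$$
\frac{\sqrt d}{R}\Big(\sqrt{\|x_r\|^2+R^2}-\|x_r-Re_j\|\Big)\to\langle x_r,e_j\rangle .
$$

The limiting optimizers are unique, so the assignments for $p=1$ and $p=2$ coincide with probability tending to one. ∎
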